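# Nearly Straight-Line Observers for Observable Linear Systems with Two or More Independent Outputs, and the Exact Error Margin under Sensor Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer that measured the whole state could move its estimate straight toward that state. We ask whether this can be imitated when only the output error is available, with no additional observer states. For noise-free observable linear systems of order at least two, the answer depends only on the number of independent outputs. With two or more, a static, globally Lipschitz innovation term drives every initial error to zero arbitrarily fast, and along a straight segment up to any relative tolerance. With one output, no globally convergent observer of this form can do so, at any speed. For two or more outputs, we deduce the exact infimum of the error margin of a switching observer under sensor Denial-of-Service (DoS) attacks of bounded length, with attack times known online. It equals the lower bound for all causal estimators and does not depend on the guaranteed recovery time, provided that this time is positive.

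## I. Introduction

A DoS attack on the sensors forces a controller to act on an estimate whose error may grow. Conditions on the attack timing that preserve stability are well developed [2], as are switched linear observers for channels that are not individually detectable [3]. Safety also depends on the transient of the error.

Leudo, Garg, Sanfelice, and Cardenas [1] obtain safety by bounding the error and confining the estimate to a shrunken copy of the safe set. Their observer switches between two innovation terms, which they introduce as general functions and then choose to be linear. This choice has two costs. The overshoot of the observer multiplies the safety margin. The innovation can also push the estimate in a direction unrelated to the true state, and the control input has to offset that push. The innovation similarly enters the recent barrier conditions of [4].

Fast linear observers generally suffer from peaking [5]. Known remedies limit the size of the estimate with saturations and additional states [6], or keep it in one known convex set [7], [8]. They use prior bounds on the state and do not prescribe the direction in which the estimate moves.

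In this paper, we ask: *can the innovation terms of [1] be chosen so that the estimate moves straight toward the unknown state, and what is the least margin they can deliver?* To our knowledge, the first question has not been studied. For noise-free observable linear systems, the contributions are as follows.

- If $\operatorname{rank}C\ge2$, a static Lipschitz innovation makes the error follow $\exp(-\lambda t)e(0)$ to any relative accuracy, for every sufficiently large $\lambda$ and every $e(0)$. If $\operatorname{rank}C=1<n$, this is impossible (Theorem 1).
- If $\operatorname{rank}C\ge2$, we determine the infimal error margin under DoS attacks (Theorem 2).
- Between attacks, the same observer approximately respects all convex constraints met by the state and the initial estimate, without knowing them, when the state has bounded speed (Corollary 1).

These are existence results. We do not estimate the Lipschitz constants, which we expect to be very large.

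**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced norm, $|\cdot|_\infty$ for the maximum norm, $\mathbb B$ for the closed unit ball, and $t_+=\max\{t,0\}$. The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$. A *cutoff* is a compactly supported Lipschitz function with values in $[0,1]$.

## II. Preliminaries

**Definition 1.** A map $f$ is *dyadic* if it is globally Lipschitz and $f(2z)=2f(z)$. For dyadic vector fields $f,\tilde f$ with flows $\varphi,\tilde\varphi$, set
$$D(f,\tilde f)=\max_{t\in[0,1],\ |z|\le1}|\varphi(t,z)-\tilde\varphi(t,z)|.$$

Scaling by powers of two gives $|\varphi(t,z)-\tilde\varphi(t,z)|\le 2D(f,\tilde f)|z|$ for all $z$ and all $t\in[0,1]$.

Let $f_\omega$ be dyadic fields with $|f_\omega(z)|/|z|$ bounded uniformly in $\omega$. A *limit curve* is a uniform limit $z$ on $[0,1]$, along a sequence $\omega\to\infty$, of solutions $z_\omega$ of $\dot z_\omega=f_\omega(z_\omega)$ with $|z_\omega(0)|\le1$. These solutions are uniformly Lipschitz, so $\dot z_\omega\rightharpoonup\dot z$. The next two lemmas are standard tools of averaging.

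**Lemma 1.** *Let $f$ be dyadic and $\eta\in[0,1]$. If every limit curve satisfies $|\dot z-f(z)|\le\eta|z|$ a.e., then $\limsup_\omega D(f_\omega,f)\le \ell_f\eta$, where $\ell_f$ depends only on $f$.*

*Proof.* By the Arzelà–Ascoli theorem, every sequence of solutions from the unit ball has a uniformly convergent subsequence. By Grönwall's inequality, its limit is within $\ell_f\eta$ of the solution of $f$ with the same initial value. ∎

**Lemma 2.** *Let $\phi_\omega\to\phi$ in $C^1$ on a compact interval, with $\dot\phi\neq0$ a.e. If $b$ is continuous and periodic with mean $\bar b$, then $b(\omega\phi_\omega)\rightharpoonup\bar b$.*

*Proof.* Let $\mathcal B$ be a primitive of $b-\bar b$. It is bounded, so
$$(b(\omega\phi_\omega)-\bar b)\,\dot\phi_\omega=\tfrac{d}{dt}\,\omega^{-1}\mathcal B(\omega\phi_\omega)\rightharpoonup0.$$
On a compact subinterval where $\dot\phi\ne0$, multiply by $1/\dot\phi_\omega$, which converges uniformly. Countably many such subintervals cover almost every time. ∎

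We also use the dual form of Brunovský's theorem [9]. Let $(C,A)$ be observable and $p=\operatorname{rank}C$. Then there are a matrix $L$ and coordinates $z=(z_{c,j})$, with $1\le c\le p$ and $1\le j\le n_c$, in which $A-LC$ becomes
$$(Jz)_{c,j}=z_{c,j+1},\qquad z_{c,n_c+1}:=0, \tag{1}$$
and the output is linearly equivalent to $s=(s_1,\dots,s_p)$, where $s_c=z_{c,1}$. We call $(z_{c,1},\dots,z_{c,n_c})$ *chain $c$*.

## III. Problem Formulation

### A. System Model

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n .$$

**Assumption 1.** The pair $(C,A)$ is observable.

This is stronger than the detectability assumed in [1], and it is necessary for arbitrarily fast convergence.

### B. Attack Model

We use the model of [1]. The rows of $C$ split into a secured block $\tilde C$, possibly empty, and a vulnerable block. The vulnerable outputs are lost on a set $\mathcal T_a=\bigcup_i[t_1^i,t_2^i)$, and the observer knows whether $t\in\mathcal T_a$. Each attack lasts at most $T_a$, and each maximal attack-free interval lasts at least $T_{na}>0$. There may be finitely many attacks, or none. Let $t_0\in[0,T_a]$ be the first attack-free instant.

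### C. Problem Statement

Consider the switching observer
$$\dot{\hat x}=A\hat x+Bu+\begin{cases}g_1(Cx-C\hat x),&t\notin\mathcal T_a,\\ g_2(\tilde Cx-\tilde C\hat x),&t\in\mathcal T_a.\end{cases} \tag{2}$$
Between attacks, the error $e=x-\hat x$ obeys
$$\dot e=Ae-g_1(Ce). \tag{3}$$
The *margin* of (2) is the supremum of $|e(t)|/|e(0)|$ over all times, all nonzero initial errors, and all admissible attacks.

**Problem $(\star)$.** Decide when $g_1$ can make every solution of (3) converge to zero arbitrarily close to the segment $[0,e(0)]$, relative to $|e(0)|$. In that case, find the infimum of the margin over convergent observers (2).

### D. Proposed Solution

A rapidly oscillating innovation can trap one coordinate of the error. While that coordinate is trapped, the innovation reveals the next coordinate of its chain. This is the equivalent control principle of sliding-mode observers [10], [11].

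A trapped coordinate cannot move toward zero, so it must be released. We use a second output error as a clock that opens and closes the trap. Each trap acts for a small fraction of the time, and the chains take turns as clocks. Adding finer oscillations in one coordinate at a time is an idea borrowed from convex integration [12], although no theorem from that theory is used.

## IV. Switching Observer Design

### A. Analysis under No Attacks

In the coordinates (1), with $L$ absorbed into the innovation, (3) reads $\dot z=Jz-G(s)$. Call a dyadic field *realizable* if it is a $D$-limit of such fields with $G$ dyadic. A dyadic field that is a $D$-limit of realizable fields is realizable. Our goal is to realize $(J-I)z$.

Define $\Delta_{c,j}=z_{c,j}-s_c$. The first lemma shows when an output error cannot stall.

**Lemma 3.** *Let $z$ be a Lipschitz curve. Suppose that, for some real functions $\alpha_j(t)$ and $\pi(t)$, chain $c$ satisfies a.e.*
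$$\dot z_{c,j}=z_{c,j+1}-s_c-\alpha_j\Delta_{c,j}\quad(j<n_c),\qquad \dot z_{c,n_c}=-\pi-\alpha_{n_c}\Delta_{c,n_c}.$$
*Then $\pi$ and all $\Delta_{c,j}$ vanish a.e. on $E=\{t:\dot s_c(t)=0\}$.*

*Proof.* We have $\Delta_{c,1}=0$. Suppose that $\Delta_{c,j}=0$ a.e. on $E$. A Lipschitz function has zero derivative a.e. on each level set, so $\dot z_{c,j}=\dot s_c=0$ a.e. on $E$. The $j$th equation then gives $\Delta_{c,j+1}=0$ if $j<n_c$, and $\pi=0$ if $j=n_c$. ∎

Let $\Sigma=\{s:1<|s|_\infty<2\}$. A bounded Lipschitz map $q:\mathbb R^n\to\mathbb R^n$ is *carried by* a compact set $Y\subset\Sigma$ if $q(z)=0$ whenever $s\notin Y$. For such a map, put
$$q^\sharp(z)=\sum_{k\in\mathbb Z}2^kq(2^{-k}z).$$
The terms have disjoint supports and a common Lipschitz constant. Hence $q^\sharp$ is dyadic, and $|q^\sharp(z)|\le|s|_\infty\sup|q|$.

*Localization.* Suppose that $f_\omega-f=q_\omega^\sharp$, where the $q_\omega$ are uniformly bounded and carried by one compact subset of an open set $O\subset\Sigma$. Let $z$ be a limit curve. At any time with $s(t)\notin\bigcup_k2^kO$, including times with $s(t)=0$, we have $q_\omega^\sharp(z_\omega(t))\to0$. Thus $\dot z=f(z)$ at almost all such times. To apply Lemma 1, it therefore suffices to examine compact time intervals on which $s\in2^kO$. After multiplying all curves by $2^{-k}$, we may take $k=0$.

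**Definition 2.** A *clocked field* has the form
$$f(z)=Jz-G(s)-\sum_q q^\sharp(z),$$
where $G$ is dyadic, $G_{c,j}(s)=s_c$ for $j<n_c$, and the sum is finite. Each term $q$ comes with an open set $O\subset\Sigma$, two different chains $c$ and $d$, and a *level* $j\in\{1,\dots,n_c\}$. The sets $O$ of different terms are disjoint, and:

1. $q$ is carried by a compact subset of $O$ and acts only on chain $c$;
2. its $i$th component $q_i$ on that chain depends only on $s$ and $z_{c,1},\dots,z_{c,\min\{i,j\}}$;
3. $G_{d,n_d}$ has no zero in $O$.

Chain $d$ is the clock of the term. Terms of level $j\ge2$ may use unmeasured coordinates, and the next lemma removes that dependence.

**Lemma 4.** *Every clocked field is realizable.*

*Proof.* We use induction on the sum of the levels. If all levels equal one, then $f(z)-Jz$ depends only on $s$, and there is nothing to prove. Otherwise, take a term $q$ of level $j\ge2$, with data $O,c,d$. We approximate $f$ by clocked fields in which this term has level $j-1$ and the other terms are unchanged.

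*Construction.* Write
$$\zeta=z_{c,j-1},\qquad \gamma=s_c+q_{j-1},\qquad v=z_{c,j}-\gamma .$$
Under $f$, we have $\dot\zeta=v$ while $s\in O$. Choose $\ell$ such that $|q(z)-q(\tilde z)|\le\ell\min\{1,|z-\tilde z|\}$, and such that $|v|\le\ell|z|$ when $s\in O$.

Take cutoffs $\chi_0,\chi$ supported in $O$, with $\chi_0=1$ on the set carrying $q$ and $\chi=1$ on the support of $\chi_0$. Fix $K\ge1+8\ell^2$. Take smooth $1$-periodic functions $b\ge0$ and $\beta\in[0,1]$ such that $b$ has mean $1$, $\beta$ has mean at most $K^{-2}$, and $\beta=1$ on the support of $b$. Define
$$H=K\chi(s)\,\beta(\omega s_d)\sin(\omega^2\zeta).$$
Let $z^H$ be $z$ with the entry $z_{c,j}$ replaced by $\gamma+H$. Obtain $f_\omega$ from $f$ by replacing $q$ with
$$\tilde q_i(z)=\begin{cases}q_i(z),&i<j-1,\\ q_{j-1}(z)+H,&i=j-1,\\ b(\omega s_d)\,q_i(z^H),&i\ge j.\end{cases}$$
This term has level $j-1$ and is bounded uniformly in $\omega$.

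*The clock.* Let $\omega\to\infty$ with $K$ fixed. Consider a limit curve on a compact interval where $s\in O$. For large $\omega$, the approximating solutions also have $s\in O$ there. The equations of chain $d$ then involve only $Jz-G(s)$, so $s_d$ converges in $C^1$. By Lemma 3 and condition 3, the limit has $\dot s_d\ne0$ a.e. Hence Lemma 2 applies to $b(\omega s_d)$ and $\beta(\omega s_d)$.

*The trap.* Let $\theta$ be a cutoff supported in $[-\frac14,\frac14]$ and equal to one on $[-\frac18,\frac18]$. Along the approximating solutions, put
$$\nu=v/K,\qquad \xi=\omega^2\zeta,\qquad \psi=b(\omega s_d)\chi_0(s)\theta(\nu).$$
Where $\psi\ne0$, we have $H=K\sin\xi$ and $\dot\xi=K\omega^2(\nu-\sin\xi)$. The function
$$W(\xi,\nu)=\tfrac\nu2\sin2\xi+(1-2\nu^2)\cos\xi$$
satisfies $\partial_\xi W=(\nu-\sin\xi)(1+2\nu\sin\xi)$. Since $\nu$ and $\dot\nu$ are bounded and $\dot\psi=\mathcal O(\omega)$,
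$$\tfrac{d}{dt}(\psi W)\ge\tfrac12K\omega^2\psi\,(\nu-\sin\xi)^2-\mathcal O(\omega).$$
The product $\psi W$ is bounded, so integration gives
$$\int\psi\,|v-H|^2dt=\mathcal O(1/\omega). \tag{4}$$

*The limit.* The difference $\tilde q-q$ has three parts.

- The first is $H$. Since $|H|\le K\beta(\omega s_d)$, its weak limits are bounded by $1/K\le|z|/K$.
- The second has components $(b(\omega s_d)-1)q_i(z)$ for $i\ge j$. It tends weakly to zero.
- The third has components $b(\omega s_d)(q_i(z^H)-q_i(z))$ for $i\ge j$. Since $|z^H-z|=|v-H|$ and $1-\theta(\nu)\le8|\nu|$, its norm is at most
$$\ell\,\psi\,|v-H|+8\ell\, b(\omega s_d)\,|v|/K .$$
By (4), its weak limits are bounded by $8\ell^2|z|/K$.

Every limit curve therefore satisfies $|\dot z-f(z)|\le(1+8\ell^2)|z|/K$ a.e. The constant $\ell$ does not depend on $K$. By Lemma 1, taking first $K$ and then $\omega$ large makes $D(f_\omega,f)$ arbitrarily small. ∎

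**Lemma 5.** *If $p\ge2$, the field $(J-I)z$ is realizable.*

*Proof.* Let $f_0(z)_{c,j}=z_{c,j+1}-s_c$, so that $(J-I)z=f_0(z)-\Delta$. For $a=1,\dots,p$, define the disjoint open sets
$$R_a=\{s:\ |s_i|<1\ (i<a),\quad 1<|s_a|<2,\quad |s_i|<2\ (i>a)\},$$
and let $R=\bigcup_aR_a\subset\Sigma$. Every $s\ne0$ with no coordinate in $\pm2^{\mathbb Z}$ lies in some $2^kR$.

*Step 1: truncation.* Take cutoffs $\chi_m$ supported in $R$ that are eventually equal to one on each compact subset of $R$. Let $\operatorname{sat}_m$ clip each entry to $[-m,m]$, and put
$$q^m=\chi_m(s)\operatorname{sat}_m(\Delta),\qquad f^m=f_0-(q^m)^\sharp .$$
As $m\to\infty$, every limit curve satisfies $\dot z=f_0(z)-r$ with $|r_{c,j}|\le|\Delta_{c,j}|$ a.e. Lemma 3 therefore applies to every chain, with $\pi=s_c$. It follows that $s_c$ spends zero time at each nonzero value, and that $r=\Delta=0$ a.e. on $\{s=0\}$.

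At almost every other time, $s$ lies in the open set $\bigcup_k2^kR$, where $r=\Delta$ as well. By Lemma 1, $f^m$ converges to $(J-I)z$ in the distance $D$. It remains to realize $f^m$ for fixed $m$.

*Step 2: taking turns.* Write $q^m=\sum_{a,c}q^{a,c}$, where $q^{a,c}$ acts on chain $c$ and is carried by the compact set $Y_a=R_a\cap\operatorname{supp}\chi_m$. Choose:

- smooth $1$-periodic functions $b_1,\dots,b_p$ of mean one, with disjoint supports;
- a smooth $1$-periodic function $\sigma$ of mean zero that equals $3$ on these supports;
- cutoffs $\psi_a$ supported in $R_a$ and equal to one on $Y_a$;
- for each $a$, an index $a'\ne a$.

The last choice is the only use of $p\ge2$. Let $E_{a'}$ be the unit vector of the last coordinate of chain $a'$. Put $f_\omega=f_0-q_\omega^\sharp$, where
$$q_\omega=\sum_{a,c}b_c(\omega s_a)\,q^{a,c}+\sum_a\sigma(\omega s_a)\psi_a(s)E_{a'}. \tag{5}$$

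Consider a limit curve on a compact interval where $s\in R_a$. There, the second sum does not act on chain $a$. Since $\Delta_{a,1}=0$, the approximating solutions satisfy $\dot s_a=z_{a,2}-s_a$, so $s_a$ converges in $C^1$. The first sum changes each equation of chain $a$ by a bounded multiple of $\Delta_{a,j}$. Lemma 3 thus applies with $\pi=s_a\ne0$, and gives $\dot s_a\neq0$ a.e.

By Lemma 2, the limit curve solves $\dot z=f^m(z)$ on this interval. Localization and Lemma 1 give $D(f_\omega,f^m)\to0$.

*Step 3: each $f_\omega$ is clocked.* The second sum in (5) depends only on $s$ and acts only on last coordinates. Include its dyadic extension in $G$, together with $Jz-f_0(z)$. The terms of the first sum have level $n_c$ and are carried by the disjoint compact sets
$$Y_{a,c}=\{s\in Y_a:\ \omega s_a\in\operatorname{supp}b_c\}.$$
If $c\ne a$, choose the clock $d=a$. Then $G_{d,n_d}=s_a\ne0$ on $Y_{a,c}$. If $c=a$, choose $d=a'$. Then $G_{d,n_d}=s_{a'}+3>1$ on $Y_{a,c}$.

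Small disjoint neighborhoods of the sets $Y_{a,c}$ now satisfy Definition 2, and Lemma 4 completes the proof. ∎

We can now state the first main result.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *Let $\operatorname{rank}C\ge2$. For every $\varepsilon\in(0,1]$ and every sufficiently large $\lambda$, there is a globally Lipschitz $g_1$ with $g_1(0)=0$ such that every solution of (3) satisfies*
$$|e(t)-\exp(-\lambda t)\,e(0)|\le\varepsilon\exp(-\lambda t/2)\,|e(0)|\qquad\text{for all }t\ge0. \tag{6}$$
2. *Let $\operatorname{rank}C=1$ and $n\ge2$. There is $\varepsilon_0>0$, depending only on $(C,A)$, with the following property. If $g_1$ is locally Lipschitz and all solutions of (3) converge to zero, then some solution with $e(0)\ne0$ reaches distance at least $\varepsilon_0|e(0)|$ from the line $\mathbb R\,e(0)$.*

*Proof.* 1) Let $\delta=\varepsilon/8$ and $A_0=A-LC$. Fix any $\lambda$ so large that $|\exp(A_0t)-I|\le\delta/2$ on $[0,1/\lambda]$.

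The substitution $\tilde z_{c,j}(t)=\lambda^{j-1}z_{c,j}(\lambda t)$ preserves the form $Jz-G(s)$ and turns $J-I$ into $J-\lambda I$. The accuracy in Lemma 5 can be chosen after $\lambda$. Hence there is a dyadic $g_1$ for which $e(t)$ is within $\frac\delta2|e(0)|$ of $\exp((A_0-\lambda I)t)e(0)$ on $[0,1/\lambda]$. This gives
$$|e(t)-\exp(-\lambda t)e(0)|\le\delta|e(0)|,\qquad 0\le t\le1/\lambda .$$

Since $\exp(-1)+\delta<\frac12$, iteration yields $|e(k/\lambda)|\le2^{-k}|e(0)|$. For $k\le\lambda t\le k+1$, summing the deviations over successive intervals gives
$$|e(t)-\exp(-\lambda t)e(0)|\le\delta(2k+1)2^{-k}|e(0)|\le7\delta\exp\big(-\tfrac{k+1}2\big)|e(0)|,$$
which implies (6).

2) There is a single chain, with $\dot z_n=-G_n(s)$. If $G_n(s^*)=0$ for some $s^*>0$, then $(s^*,G_1(s^*),\dots,G_{n-1}(s^*))$ is a nonzero equilibrium, contrary to convergence. So $G_n$ has a constant sign $\varsigma\in\{\pm1\}$ on $(0,\infty)$.

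Start at $z(0)=(1,0,\dots,0,-\varsigma)$. Then $|z_n|$ increases while $s>0$. To converge, the solution must reach a point with $s=0$ and $|z_n|\ge1$. Such a point is at distance at least $|z(0)|/2$ from $\mathbb Rz(0)$. Returning to the original coordinates loses at most the condition number of the transformation. ∎

### B. Analysis under Attacks

The secured output may have rank one, so Theorem 1 need not apply during an attack. Convergence is not needed there, however. It suffices to hold the visible part of the error in place and to cancel its effect on the hidden part.

**Lemma 6.** *Let $(C_s,A_s)$ be observable and $T,\delta>0$. There are dyadic maps $g$ and $\rho$ such that every solution of $\dot\xi=A_s\xi-g(C_s\xi)$ satisfies*
$$\max_{t\in[0,T]}|\xi(t)-\xi(0)|\le\delta|\xi(0)|,\qquad \int_0^T|\xi-\rho(C_s\xi)|\,dt\le\delta|\xi(0)|.$$

*Proof.* By (1) and dyadic scaling, it suffices to treat one chain with $|z(0)|\le1$, and to bound both left-hand sides by an arbitrary $\delta\le1$. We use induction on the length of the chain. For length one, take $G=0$ and $\rho(s)=s$.

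For a longer chain, let $G',\rho'$ achieve tolerance $\delta/2$ for the shorter chain $z'=(z_2,z_3,\dots)$ with output $z_2$. For a large integer $K$, put
$$H(s)=Ks\sin(2\pi K^2\log_2|s|),\qquad G=(H,\,G'\circ H),\qquad \rho(s)=(s,\,\rho'(H(s))),$$
with $H(0)=0$. These maps are dyadic, and $\dot s=z_2-H(s)$.

Work on the largest interval $[0,T']\subset[0,T]$ on which $|z'|\le2$. Within distance $\mathcal O(1/K)$ of $s(0)$, there is a point to its left where $H<-2$ and a point to its right where $H>2$. Neither can be crossed outward, so $s-s(0)=\mathcal O(1/K)$. Direct integration shows that $\int_0^sH=\mathcal O(1/K)$ for bounded $s$. Also, $|\dot z_2|=\mathcal O(1+|\dot s|)$, because $H(s)=z_2-\dot s$. Therefore
$$X:=\int_0^{T'}\dot s^2dt=\big[(s-s(0))z_2\big]_0^{T'}-\int_0^{T'}(s-s(0))\dot z_2\,dt-\int_{s(0)}^{s(T')}H\le\mathcal O(1/K)\,(1+\sqrt X),$$
and $X=\mathcal O(1/K)$.

It follows that $H(s)-z_2$ is $\mathcal O(K^{-1/2})$ in $L^1$. By Grönwall's inequality, $z'$ stays within $\mathcal O(K^{-1/2})$ of the solution of the shorter chain from $z'(0)$, whose norm is at most $3/2$. For large $K$, this gives $T'=T$ and both required bounds. ∎

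Let $N$ be the unobservable subspace of $(\tilde C,A)$, and let $P$ be the orthogonal projection onto $N$. Define
$$M(t)=I-P+\exp(At)P,\qquad \Gamma=\max\Big\{1,\ \max_{0\le t\le T_a}|\exp(At)P|\Big\}. \tag{7}$$
Since $N$ is $A$-invariant, orthogonality gives $|M(t)|\le\Gamma$ on $[0,T_a]$.

**Lemma 7.** *For every $\delta>0$, there is a dyadic $g_2$ such that every solution of $\dot e=Ae-g_2(\tilde Ce)$ satisfies $|e(t)-M(t)e(0)|\le\delta|e(0)|$ on $[0,T_a]$.*

*Proof.* If $N=\mathbb R^n$, take $g_2=0$. Otherwise, let $\xi=(I-P)e$. The restrictions of $\tilde C$ and $(I-P)A$ to $N^\perp$ form an observable pair. Take $g,\rho$ for this pair from Lemma 6, with $T=T_a$, and put $g_2=g+PA\rho$. Then $\xi$ obeys the equation of Lemma 6, and
$$\tfrac d{dt}Pe=A\,Pe+PA\big(\xi-\rho(\tilde C\xi)\big).$$
Variation of constants proves the claim when the tolerance in Lemma 6 is small enough. ∎

### C. Global Bound on the Estimation Error

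**Theorem 2.** *Suppose that Assumption 1 holds and $\operatorname{rank}C\ge2$. Let $T_a,T_{na}>0$.*

1. *Let $\varepsilon\in(0,1]$ and $\mu>0$. For every sufficiently large $\lambda$, there are globally Lipschitz $g_1,g_2$ such that, for every admissible attack, every $e(0)$, and all $t\ge0$,*
$$\big|e(t)-\exp(-\lambda(t-t_0)_+)\,M(\min\{t,t_0\})\,e(0)\big|\le\varepsilon\exp(-\mu t)|e(0)|. \tag{8}$$
2. *Under any deterministic causal controller, any deterministic causal estimator started at a given $\hat x(0)$ has worst-case error at least $\Gamma\bar E$ over initial states in $\hat x(0)+\bar E\mathbb B$.*

*Consequently, the infimum of the margin over convergent observers (2) equals $\Gamma$.*

*Proof.* 1) Put $\delta=\varepsilon\exp(-\mu T_a)/(\Gamma+2)$. Take $g_2$ from Lemma 7 and $g_1$ from Theorem 1, both with tolerance $\delta$, and let $\lambda\ge2\mu$.

For $t\le t_0$, Lemma 7 gives (8). On the first attack-free interval, (6) and Lemma 7 bound the left-hand side of (8) by
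$$\delta(\Gamma+2)\exp(-\lambda(t-t_0)/2)\,|e(0)|,$$
which again gives (8).

Now suppose that $k\ge1$ attacks have started in $(t_0,t]$, and let $\tau$ be the attack-free time in $[0,t]$. Then $\tau\ge kT_{na}$ and $t\le\tau+(k+1)T_a$. An attack multiplies $|e|$ by at most $\Gamma+1$. An attack-free interval of length $r$ multiplies it by at most $2\exp(-\lambda r/2)$. Both vectors on the left of (8) therefore have norm at most $(2\Gamma+2)^{k+1}\exp(-\lambda\tau/2)|e(0)|$. Using $k+1\le2k$, their difference is at most
$$2\Big[(2\Gamma+2)^2\exp\big(2\mu T_a-(\tfrac\lambda2-\mu)T_{na}\big)\Big]^k\exp(-\mu t)\,|e(0)|.$$
The bracket is at most $\varepsilon/2$ for large $\lambda$, which proves (8).

2) This is the usual indistinguishability argument. The error can equal $\bar E$ at time zero. If $N\ne\{0\}$, let an attack occupy $[0,T_a)$, and take the initial states $\hat x(0)\pm\bar E\xi$ with $\xi\in N$ and $|\xi|=1$. They produce the same measurements, inputs, and estimates during the attack. The two states differ by $2\bar E\exp(At)\xi$, so one of the errors is at least $\bar E|\exp(At)\xi|$. Take the supremum over $t$ and $\xi$.

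Finally, (8) gives convergence and a margin of at most $\Gamma+\varepsilon$. ∎

**Remark 1.** If no output is secured, then $M(t)=\exp(At)$. In that case, (8) and the proof of item 2 show that the same family of observers approaches the least margin in every norm.

## V. Consequences for Observer-Based Safety

The design in [1] assumes $|e(0)|\le\bar E$. It keeps the estimate at distance at least $\gamma_1(0)\gamma_2(T_a)\bar E$ from the complement of the safe set $S$. Here $\gamma_1(t)=c_1\exp(-\bar\lambda_1t)$ bounds the error gain between attacks, and $\gamma_2(T_a)$ bounds it during an attack.

Under the hypotheses of Theorem 2, this distance can be replaced by any $r>\Gamma\bar E$: for a suitable observer, $\hat x(t)+r\mathbb B\subset S$ implies $x(t)\in S$. No radius below $\Gamma\bar E$ is a valid error bound for any estimator.

The straight path also controls where the estimate goes.

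**Corollary 1.** *Let $g_1$ satisfy (6), and let $[t_1,t_2]$ be an attack-free interval on which $|\dot x|\le\bar v$. Let $X$ be any convex set that contains $\hat x(t_1)$ and $x([t_1,t_2])$. Then*
$$\operatorname{dist}(\hat x(t),X)\le\varepsilon|e(t_1)|+\bar v/\lambda\qquad\text{for all }t\in[t_1,t_2].$$

*Proof.* Put $\vartheta=\exp(-\lambda(t-t_1))$. By (6), $\hat x(t)$ is within $\varepsilon|e(t_1)|$ of
$$\big[(1-\vartheta)x(t)+\vartheta\hat x(t_1)\big]+\vartheta\big(x(t)-x(t_1)\big).$$
The bracket lies in $X$. The last term has norm at most $\vartheta\,\bar v\,(t-t_1)\le\bar v/\lambda$. ∎

The observer does not depend on $X$, and the input is not asked to offset the innovation. Finding a feedback that keeps the state in $S$ remains a separate task.

## VI. Examples

**Two outputs.** Consider a planar vehicle made of two double integrators. Both positions are measured, and one of them is secured. Use the attack parameters of [1], namely $T_a=1.6$ and $T_{na}=0.047$. The subspace $N$ is the state space of the vulnerable axis, so the infimal margin is
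$$\Gamma=\tfrac12\Big(T_a+\sqrt{T_a^2+4}\Big)\approx2.08 .$$

For comparison, let $F=A-LC$ for any linear gain with $|\exp(Ft)|\le c_1\exp(-\bar\lambda_1t)$ and $\bar\lambda_1>0$. The matrix $F$ maps a pure velocity error to a position error of the same norm. Hence $1\le|F^{-1}|\le c_1/\bar\lambda_1$, and so $c_1\ge\max\{1,\bar\lambda_1\}$. Also, $\gamma_2(T_a)\ge\Gamma$. The condition $\gamma_1(T_{na})\gamma_2(T_a)\le1$ of [1, Theorem 1] then requires
$$0.047\,\bar\lambda_1\ge\ln\big(2.08\max\{1,\bar\lambda_1\}\big),$$
which forces $\bar\lambda_1>115$. The margin $c_1\gamma_2(T_a)$ certified by that theorem therefore exceeds $239$ for all linear gains.

**One output.** The rank condition in Theorem 2 cannot be dropped. Let $\dot x=(x_2,\ ax_2+u)$ with $a>0$, and let the only output $x_1$ be vulnerable. In the coordinates $s=e_1$ and $w=e_2-ae_1$, equation (3) reads
$$\dot s=w-G_1(s),\qquad \dot w=-G_2(s).$$
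Suppose that $g_1$ is locally Lipschitz and all solutions converge to zero. As in Theorem 1, $G_2$ has a constant sign on $(0,\infty)$. This sign is positive, since otherwise the set $\{s\ge1,\ w>G_1(1)\}$ would be forward invariant.

From $e(0)=(a,-1)$, the coordinate $w$ starts at $-(1+a^2)$ and decreases until $s=0$. At that time, $|e|=|w|\ge\sqrt{1+a^2}\,|e(0)|$. The margin is thus at least $\sqrt{1+a^2}$, whereas $\Gamma\to1$ as $T_a\to0$.

## VII. Conclusion and Future Work

For a noise-free observable linear system of order at least two, a static innovation can steer every estimate almost straight to the state exactly when there are at least two independent outputs. In that case, the switching observer of [1] can approach the least error margin available to any causal estimator, however short the guaranteed recovery time is.

The construction relies on fine oscillations, and we make no claim about its performance under noise. Future work includes the tradeoff between the tolerance and the Lipschitz constant, the exact margin with a single output, and the question of which other error dynamics two outputs can imitate.
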